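# Calibration for Clusterable Subpopulations in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions should be reliable on every subpopulation, including those that nobody has labeled. Dai, Haghtalab and Zhao model such subpopulations as the components of a mixture, and show that a forecaster can be calibrated on all of them without recovering them. Their algorithm enumerates exponentially many candidate clusterings. Can this be avoided? We show that it can for mixtures of $k$ identity-covariance Gaussians in $\mathbb R^d$, with arbitrary means and adversarial outcomes. For every fixed $\eta>0$, we give a forecaster that runs in time polynomial in $d$, $k$ and $T$. Its likelihood calibration error on a component of weight $w$ is $O(k^\eta\sqrt{wT})$, plus a term that is independent of $T$ and polynomial in $d$ and the inverse of the smallest weight. For a fixed number of buckets, a sharper form of the leading term is optimal up to the factor $k^\eta$ on every mixture, even against forecasters that are told the mixture. With no assumption on the weights, the error is $O(T^{1/2+\eta})+\mathrm{poly}(d,k)$. Under a standard lattice assumption, no analogous result holds for discriminant calibration error or for arbitrary covariances. Our main tool is a small linear space, computed from $n$ unlabeled samples, that contains the component densities up to any inverse-polynomial error in $n$.

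## 1 Introduction

A forecaster that is accurate on average may still be systematically wrong about parts of the population. Multicalibration addresses this by requiring calibration on every group in a given family (Hébert-Johnson et al., 2018). Dai, Haghtalab and Zhao (2024) proposed that the population itself should determine the groups. In their model the features follow an unknown mixture, and each individual counts toward each component in proportion to the probability of having come from it. They proved that a forecaster can have calibration error $\widetilde O(\sqrt{dkT})$ on all components of an isotropic Gaussian mixture, however much the components overlap. In this statistical sense, serving the clusters is easier than finding them.

Does this remain true for a forecaster with limited computation? Their algorithm tracks a cover of all possible mixtures, whose size is bounded only by $T^{\widetilde O(dk)}$. We give a polynomial-time algorithm. Its error is also smaller for large $T$: the leading term has no dependence on the dimension, and it shrinks with the size of the group.

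### 1.1 Statistical and computational identifiability

Multicalibration was designed for groups that an efficient auditor can recognize. Mixture components need not be of this kind. When the means are $o(\sqrt{\log k})$ apart, estimating them can take superpolynomially many samples (Regev and Vijayaraghavan, 2017). The forecaster is then responsible for groups whose parameters it cannot learn, even with unlimited time.

Mixtures with very different parameters can explain the same data. We show that their membership functions nevertheless lie, to high accuracy, in one linear space of polynomial dimension, and that this space can be found efficiently. Calibration bias is linear in the membership function, so knowing the space is enough.

### 1.2 Our approach

We replace the cover of plausible clusterings by a span. There are three contributions.

**1) Spanning the components beyond the accuracy of the data.** Fix any constant $A$. From $n\ge\mathrm{poly}(d,k)$ samples we compute a space of dimension $\mathrm{poly}(d,k,\log n)$ that contains the density of every component of weight at least $n^{-1/2+\eta/2}$, up to $L^1$ error $n^{-A}$ (Theorem 4.5). The data are used only to find polynomials that are fairly small at the means. An exact identity then expands each density in powers of these polynomials, and a constant number of terms suffices.

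**2) An efficient forecaster with nearly optimal error on each group.** We pass from densities to membership probabilities, and forecast using a potential built from tensor powers of the features (Theorem 4.1). For $k$ equally weighted components the comparison is as follows.

| | Likelihood calibration error | Time |
|---|---|---|
| Dai, Haghtalab and Zhao (2024) | $\widetilde O(\sqrt{dkT})$ | cover of size $T^{\widetilde O(dk)}$ |
| Theorem 4.1 | $O(k^{\eta}\sqrt{T/k})+\mathrm{poly}(d,k)$ | $\mathrm{poly}(d,k,T)$ |
| Lower bound, known and well-separated mixture | $\Omega(\sqrt{T/k})$ | unrestricted |

Here $\eta$ and the number of buckets are fixed, and the degrees of the polynomials depend on $\eta$.

**3) The limits of efficient per-subgroup guarantees.** Dai, Haghtalab and Zhao also study *discriminant* error, which assigns each individual to its most likely component. Their bounds for the two notions are nearly identical. We show that, assuming hardness of continuous LWE, discriminant error is intractable already for two identity-covariance Gaussians. Likelihood error becomes intractable when covariances are arbitrary (Propositions 3.2 and 3.3).

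### 1.3 Related work

**Multicalibration.** Online calibration against an adversary goes back to Foster and Vohra (1998). Online multicalibration algorithms enumerate the groups (Gupta et al., 2022; Haghtalab, Jordan and Zhao, 2023), call a learning oracle for them (Garg et al., 2024), or are given a kernel that represents them (Dwork et al., 2025). Okoroafor (2026) studies sample complexity with an ERM oracle. To our knowledge, no efficient oracle or suitable kernel was known for the membership probabilities of an unknown mixture. The $T^{2/3}$ lower bound of Collina et al. (2026) concerns error summed over all predicted values, whereas we use the bucketed error of Dai, Haghtalab and Zhao.

**Learning Gaussian mixtures.** Diakonikolas and Kane (2020) built quasi-polynomial covers from polynomials that nearly vanish at the means. Liu and Li (2022) introduced the recursive projection of moment tensors that we use in Section 4.1. Diakonikolas and Kane (2025) developed it into a polynomial-time density estimator for means in a ball of radius $O(\sqrt{\log k})$. Do and Dao (2026) removed that restriction, using Gaussian sample splitting and a coarse cover of the means. We use both of these devices as well.

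Density estimation does not settle our question. An estimate of the mixture does not determine the membership probabilities, and a $\sqrt T$ rate requires representing them to accuracy $T^{-1/2}$. Other borrowed techniques are credited where they appear.

## 2 Preliminaries

**The generative model.** Let $\varphi_\mu$ be the density of $N(\mu,I_d)$. Features have density
$$f=\sum_{g=1}^k w_g\varphi_{\mu_g},$$
with unknown means and unknown positive weights. Any known common covariance reduces to this case. Write $\alpha=\min_g w_g\le 1/k$. The membership probability of component $g$ and its root mean square are
$$\pi_g=\frac{w_g\varphi_{\mu_g}}{f},\qquad s_g=\big(\mathbb E\,\pi_g(x)^2\big)^{1/2}\in[w_g,\sqrt{w_g}].$$
Expectations of functions of $x$ are under $f$ unless stated otherwise.

**Online prediction.** In round $t$, a fresh $x_t\sim f$ is revealed and the forecaster chooses a distribution on $[0,1]$. An adversary who knows $f$, this distribution, and all features and predictions so far chooses $y_t\in\{0,1\}$. The prediction $p_t$ is then drawn. Outcomes drawn from a fixed law $f(y\mid x)$ are a special case.

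**Performance on subpopulations.** Let $V_\lambda=\{0,1/\lambda,\dots,1\}$. Write $p\in v$ if $v$ is the point of $V_\lambda$ nearest to $p$, with ties broken upward. Put $\xi_{t,v}=\mathbf 1[p_t\in v](p_t-y_t)$. The *likelihood calibration error* is
$$\mathbf{LCE}_g=\max_{v\in V_\lambda}\Big|\sum_{t=1}^T\pi_g(x_t)\,\xi_{t,v}\Big|,\qquad \mathbf{LCE}=\max_g\mathbf{LCE}_g .$$
The *discriminant calibration error* $\mathbf{DCE}$ is defined in the same way, with $\mathbf 1[g=\arg\max_j\pi_j(x_t)]$ in place of $\pi_g(x_t)$.

### 2.1 Additional notation

We write $|\cdot|$ for the Euclidean norm and $\|S\|_G^2=S^\top GS$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear, also on complex vectors. For a positive semidefinite (PSD) matrix $G$ on a tensor product, $\mathrm{tr}'G$ is its partial trace over the last factor. Thus $\|S\|^2_{\mathrm{tr}'G}=\sum_i\|S\otimes\mathbf e_i\|_G^2$, where the $\mathbf e_i$ are the standard basis vectors.

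A sample can be split into $r$ *views* $x^{(i)}=x+\sqrt r\,(z_i-\bar z)$, where $z_1,\dots,z_r$ are independent standard Gaussians with average $\bar z$. Computing covariances shows that, given the component $g$ of $x$, the views are independent with law $N(\mu_g,rI)$.

Running time counts real arithmetic operations, elementary functions, random draws, and eigendecompositions of matrices of polynomial size.

## 3 A first attempt: Estimating or covering the clusters

The simplest plan is to estimate each $\pi_g$ and calibrate against the estimates. Consider two equally weighted components with means $\pm\mu$, where $|\mu|$ is a small multiple of $T^{-1/4}$. With $T$ samples this mixture cannot be reliably distinguished from the one with $\mu=0$, although the membership probabilities differ by order $T^{-1/4}$. An analysis that pays the estimation error in every round therefore stops at $T^{3/4}$.

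The benchmark we want to meet is the error that remains when the mixture is known.

**Proposition 3.1.** *For every mixture there is an outcome law such that every forecaster, even one given the mixture and this law, has $\mathbb E\,\mathbf{LCE}_g=\Omega(s_g\sqrt T/\lambda)$ for all $g$ and all $T\ge s_g^{-2}$.*

**Covering.** A second plan is to implement the covering algorithm of Dai, Haghtalab and Zhao efficiently. That algorithm also handles discriminant error and general covariances, and in this generality it cannot be made efficient.

We use the *continuous LWE (CLWE) assumption* in the following form. Let $u$ be a uniformly random unit vector, let $x\sim N(0,I_d)$, and let $z=\sqrt d\,\langle u,x\rangle+N(0,10^{-6})\bmod 1$. Then no polynomial-time test distinguishes, with non-negligible advantage, polynomially many samples $(x,z)$ from samples in which $z$ is uniform and independent of $x$. This follows from the worst-case quantum hardness of approximating standard lattice problems within polynomial factors (Bruna et al., 2021; see also Gupte, Vafa and Vaikuntanathan, 2022).

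**Proposition 3.2.** *Assume CLWE and fix $\lambda$ and $\varepsilon>0$. No forecaster running in time $\mathrm{poly}(d,T)$ has $\mathbb E\,\mathbf{DCE}\le\mathrm{poly}(d)\,T^{1-\varepsilon}$ on all equally weighted mixtures of two identity-covariance Gaussians.*

**Proposition 3.3.** *Assume CLWE and fix $\lambda$ and $\varepsilon>0$. No forecaster running in time $\mathrm{poly}(d,k,T)$ has $\mathbb E\,\mathbf{LCE}\le\mathrm{poly}(d,k)\,T^{1-\varepsilon}$ on all mixtures of $k$ Gaussians with arbitrary weights and covariances.*

Both statements hold for outcomes drawn from a fixed law $f(y\mid x)$. The three propositions are proved in Appendix B.

## 4 Improved bounds: A spanning approach

For likelihood error and identity covariance, the benchmark of Proposition 3.1 can nearly be met in polynomial time.

**Theorem 4.1.** *For every $\eta\in(0,1/20]$ there are a constant $C$ and a forecaster with the following properties. The forecaster is given only $d$, $k$ and $\lambda$, and it uses at most $(2dk\lambda T)^C$ operations in its first $T$ rounds. For every mixture $f$ as in Section 2, every adversary and every $T$,*
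$$\text{(a)}\quad\mathbb E\max_g\frac{\mathbf{LCE}_g}{s_g}\le Ck^\eta\sqrt T+(2d/\alpha)^C,\qquad\quad\text{(b)}\quad\mathbb E\,\mathbf{LCE}\le CT^{1/2+\eta}+(2dk)^C .$$

Section 4.1 finds polynomials that nearly vanish at the means. Section 4.2 uses them to span the component densities, and Section 4.3 spans the membership probabilities. Section 4.4 gives the online algorithm, and Section 4.5 completes the proof.

**Conventions.** Constants may depend on $\eta$. Sections 4.1–4.3 describe computations on $n$ unlabeled samples, all in time $n^{O(1)}$.

- We write $X\lesssim Y$ for $X\le(2dk\log n)^{O(1)}Y$.
- We assume $n\ge(2dk)^{C_0}$, where the constant $C_0$ is chosen last. A factor hidden by $\lesssim$ is then smaller than each fixed positive power of $n$ with which we compare it.
- An event holds *with high probability* (w.h.p.) if it fails with probability $\lesssim n^{-2}$.
- Each step uses a fresh batch of samples. There are $\lesssim1$ steps, so the batch size $N$ satisfies $n\lesssim N\le n$.
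- A component is *visible* if $w_g\ge n^{-1/2+\eta/2}$.

### 4.1 Polynomials that nearly vanish at the means

The first lemma makes no assumption about the components that it does not capture. We can therefore work near one mean while others are arbitrarily far away.

**Lemma 4.2.** *Suppose each sample yields vectors $Z,Z'\in\mathbb R^D$ that are i.i.d. given its component. Let $V\ge1$, $\varepsilon\in(0,1)$ and $\delta\le1/e$. From $N$ samples we can compute a subspace $\mathcal E$ of dimension $\min(k,D)$ such that, with probability at least $1-\delta$, $\mathrm{dist}(\mathbb E[Z\mid g],\mathcal E)\le\varepsilon$ for every $g$ with*
$$\mathbb E[\,|Z|^2\mid g\,]\le V\quad\text{and}\quad w_g\ge100V^2\varepsilon^{-4}\sqrt{\log(1/\delta)/N}.$$

*Proof.* Replace each of $Z,Z'$ by zero if its norm exceeds $2V/\varepsilon$, and let $m_g$ be the resulting conditional mean. For the components in the statement, $|m_g-\mathbb E[Z\mid g]|\le\varepsilon/2$.

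The symmetrized outer product of the two clipped vectors has mean $\mathsf M=\sum_g w_gm_gm_g^\top$, which is PSD of rank at most $k$. By Fact A.1, its empirical mean $\widehat{\mathsf M}$ satisfies $\|\widehat{\mathsf M}-\mathsf M\|\le\gamma:=10V^2\varepsilon^{-2}\sqrt{\log(1/\delta)/N}$ with probability at least $1-\delta$.

Let $\mathcal E$ be spanned by the top $\min(k,D)$ eigenvectors of $\widehat{\mathsf M}$. All other eigenvalues are at most $\gamma$. So every unit vector $u\perp\mathcal E$ has $w_g\langle u,m_g\rangle^2\le u^\top\mathsf Mu\le2\gamma$, which gives $\mathrm{dist}(m_g,\mathcal E)\le\varepsilon/2$. ∎

We apply the lemma recursively, following Liu and Li (2022). A *chain* of depth $L$ consists of matrices $U_j:\mathbb R^{k_{j-1}}\otimes\mathbb R^d\to\mathbb R^{k_j}$, $1\le j\le L$, with orthonormal rows, where $k_0=1$ and $1\le k_j\le k$. Put $W_0=1$ and $W_j=U_j(W_{j-1}\otimes I)$. Each $W_j$ has orthonormal rows and can be applied to a product tensor in polynomial time. Define
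$$a_j(u)=W_ju^{\otimes j},\qquad e_j(u)=(I-U_j^\top U_j)\big(a_{j-1}(u)\otimes u\big).$$
Each coordinate of $a_j$ or $e_j$ has the form $\langle S,u^{\otimes j}\rangle$ with $|S|\le1$. Since $U_j^\top U_j$ is an orthogonal projection,
$$\langle u,\zeta\rangle\,\langle a_{j-1}(u),a_{j-1}(\zeta)\rangle=\langle a_j(u),a_j(\zeta)\rangle+\langle e_j(u),e_j(\zeta)\rangle.\tag{1}$$

Suppose $u^{(1)},\dots,u^{(j)}$ are independent $N(u,\sigma^2I)$ with $|u|\le1$. Their tensor product has second-moment matrix $(uu^\top+\sigma^2I)^{\otimes j}$. Hence, for any $W$ with $r$ orthonormal rows,
$$\mathbb E\,W(u^{(1)}\otimes\cdots\otimes u^{(j)})=Wu^{\otimes j},\qquad\mathbb E\,|W(u^{(1)}\otimes\cdots\otimes u^{(j)})|^2\le r(1+\sigma^2)^j.\tag{2}$$

**Lemma 4.3.** *Let $c\in\mathbb R^d$, $\rho>0$, $L\lesssim1$ and $\varepsilon\in(0,1)$, and put $u_g=(\mu_g-c)/\rho$. We can compute a chain of depth $L$ such that w.h.p. $\max_j|e_j(u_g)|\le\varepsilon$ for all $g$ with $|u_g|\le1$ and $w_g\ge w_*$, where*
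$$w_*\lesssim(1+2L/\rho^2)^{2L}\varepsilon^{-4}n^{-1/2}.$$

*Proof.* Split each sample into $2L$ views and put $u^{(i)}=(x^{(i)}-c)/\rho$. Given $U_1,\dots,U_{j-1}$, let $Z=(W_{j-1}\otimes I)(u^{(1)}\otimes\cdots\otimes u^{(j)})$, and form $Z'$ from $j$ other views. By (2), Lemma 4.2 applies with $V=kd(1+2L/\rho^2)^L$ and $\mathbb E[Z\mid g]=a_{j-1}(u_g)\otimes u_g$. Let the rows of $U_j$ be an orthonormal basis of $\mathcal E$. ∎

We also need centers around which to expand.

**Lemma 4.4.** *W.h.p. we can compute a set $\mathcal C$ of at most $2k$ points such that every visible $\mu_g$ is within $R_*=O(\sqrt{\log 2k})$ of some $c(g)\in\mathcal C$.*

Do and Dao (2026) construct a similar cover with squared radius $O(\log(dk/(\delta w_g)))$ at failure probability $\delta$. We need a radius that does not grow as the weight decreases, so we include a proof in Appendix C.1.

### 4.2 A small linear space containing every component

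**Theorem 4.5.** *Fix a constant $A\ge2$. W.h.p. we can compute a map $\Phi:\mathbb R^d\to\mathbb R^m$, evaluable in polynomial time and with $m\lesssim1$, such that every visible $g$ has a vector $\theta_g$ satisfying*
$$|\theta_g|\le2,\qquad\langle\theta_g,\Phi\rangle\ge0\text{ everywhere},\qquad\|\varphi_{\mu_g}-\langle\theta_g,\Phi\rangle\|_1\le n^{-A}.$$
*Moreover, $0<|\Phi|\le n^{O(1)}\sum_{c\in\mathcal C}\varphi_c$. Constants here may also depend on $A$.*

The vectors $\theta_g$ appear only in the analysis and are never computed.

*Proof.* **Parameters.** Let $q=\lceil1/\eta\rceil$. For a small constant $\kappa>0$, set
$$L=\lceil\kappa\log n\rceil,\quad K=e^{L/20},\quad\nu=\lceil200A/\kappa\rceil,\quad\tau=\sqrt{2\nu L},\quad\rho=\frac{L}{20\tau}.$$
Then $\rho\tau=\log K$ and $2L/\rho^2=1600\nu$. Since $\kappa\log(1/\kappa)\to0$, we can fix $\kappa$ so that, for all large $n$,
$$16^L(1+1600q\nu)^{2qL}K^{16q}\le n^{\eta/4}.\tag{3}$$
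In particular, $n^{\kappa/20}\le K\le n^{1/1000}$. For $C_0$ large we also have $\rho\ge2R_*$.

For each $c\in\mathcal C$, apply Lemma 4.3 with $\varepsilon=2^{-L}$. By (3), all visible components meet its weight condition. Form the concatenations
$$a=(a_0,\dots,a_{L-1}),\qquad e=(e_1,\dots,e_L,a_L),$$
each of dimension at most $D=(L+1)kd$. Fix a visible $g$, and let $c=c(g)$ and $u=u_g$. Since $|u|\le1/2$,
$$|a(u)|\le1.2,\qquad|e(u)|\le\sqrt{L+1}\,2^{-L}\le K^{-13}.$$

**An exact expansion.** Summing (1) over $j=1,\dots,L$ gives
$$1-\langle e(u),e(\zeta)\rangle=(1-\langle u,\zeta\rangle)\,\langle a(u),a(\zeta)\rangle .$$
Identities of this kind are familiar from the tensor construction of proper maps between balls (D'Angelo, 1993). The polynomial $e(\zeta)$ has no constant term. Therefore, as formal power series in $\zeta$,
$$\sum_{j\ge0}\langle u,\zeta\rangle^j=\sum_{r\ge0}\big\langle\vartheta_r,\ a(\zeta)\otimes e(\zeta)^{\otimes r}\big\rangle,\qquad\vartheta_r:=a(u)\otimes e(u)^{\otimes r}.\tag{4}$$

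Draw one $z\sim N(0,I_d)$ and put $\zeta=\zeta(x)=(x-c+iz)/\tau$. Then
$$\frac{\varphi_{\mu_g}(x)}{\varphi_c(x)}=\omega_g\exp\big(\log K\cdot\langle u,\zeta\rangle\big),\qquad\omega_g:=e^{-|\mu_g-c|^2/2-i\langle\mu_g-c,z\rangle},\quad|\omega_g|\le1 .$$
Every coordinate of $a(\zeta)\otimes e(\zeta)^{\otimes r}$ is homogeneous of a known degree $j$. Multiply it by $(\log K)^j/j!$, which is at most $K$, and call the resulting vector $\phi_r(x)$. Let
$$\mathcal X_c=\{x:\ |a(\zeta)|\le K,\ |e(\zeta)|\le K\}.$$

On $\mathcal X_c$ we have $|\phi_r|\le K^{r+2}$, while $|\vartheta_r|\le1.2K^{-13r}$. By Cauchy–Schwarz, $\sum_r\langle\vartheta_r,\phi_r\rangle$ converges absolutely there as a sum over individual coordinates. We may therefore regroup it by degree, and (4) shows that it equals $\exp(\log K\cdot\langle u,\zeta\rangle)$. Consequently, for every integer $Q\ge1$,
$$\Big|\frac{\varphi_{\mu_g}}{\varphi_c}-\mathrm{Re}\Big(\omega_g\sum_{r<Q}\langle\vartheta_r,\phi_r\rangle\Big)\Big|\le\sum_{r\ge Q}1.2K^{2-12r}\le K^{-9Q}\quad\text{on }\mathcal X_c.\tag{5}$$

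**The set $\mathcal X_c$ has almost full mass.** Let $x\sim\varphi_c$ be independent of $z$. By Fact A.2, a coordinate $p$ of $a(\zeta)$ or $e(\zeta)$ of degree $j\le L$ satisfies $\mathbb E|p|^2\le(2/\tau^2)^jj!\le\nu^{-j}$. Hypercontractivity then gives $\|\mathrm{Re}\,p\|_\nu^2+\|\mathrm{Im}\,p\|_\nu^2\le1$.

By the triangle inequality in $L^{\nu/2}$, both $|a(\zeta)|$ and $|e(\zeta)|$ have $L^\nu$ norm at most $\sqrt D$. Thus
$$\Pr_{x,z}[x\notin\mathcal X_c]\le2(\sqrt D/K)^\nu\le K^{-\nu/2}\le n^{-5A}.$$
With probability at least $1-n^{-2A}$ over $z$, the complement of $\mathcal X_c$ has $\varphi_c$-mass at most $n^{-3A}$. By Cauchy–Schwarz,
$$\int_{\mathbb R^d\setminus\mathcal X_c}\varphi_{\mu_g}\le e^{R_*^2/2}\,n^{-3A/2}\le n^{-A}/2.\tag{6}$$

**The features.** Take $Q=\lceil3A/\kappa\rceil$, so that $K^{-9Q}\le n^{-A}/4$. For each $c\in\mathcal C$, let $\Phi$ include $\varphi_c$ and the real and imaginary parts of $\varphi_c\mathbf 1_{\mathcal X_c}\phi_r$ for $r<Q$. Since $Q$ is a constant, $m\lesssim1$ and the bounds on $|\Phi|$ hold.

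Let $\theta_g$ have coefficient $K^{-9Q}$ on $\varphi_c$ and coefficients $(\mathrm{Re}\,\omega_g,-\mathrm{Im}\,\omega_g)\otimes\vartheta_r$ on the $r$th block of $c=c(g)$. Its other coefficients are zero. Then $|\theta_g|\le2$, and (5) gives
$$\mathbf 1_{\mathcal X_c}\varphi_{\mu_g}\le\langle\theta_g,\Phi\rangle\le\mathbf 1_{\mathcal X_c}\varphi_{\mu_g}+2K^{-9Q}\varphi_c.\tag{7}$$
The theorem follows from (6) and (7). ∎

### 4.3 From densities to membership probabilities

From now on, take $A=2$. For visible $g$, let $f_g^*=w_g\langle\theta_g,\Phi\rangle$. Let $f^*=\langle\theta^*,\Phi\rangle$ be the sum of these functions, so that $|\theta^*|\le2$. Put $\Delta=3kn^{-1/2+\eta/2}$. Then $\|f-f^*\|_1\le\Delta/3$, and $\|f-f^*\|_1\le n^{-2}$ if all components are visible.

We must still divide by the unknown density. The next lemma, proved in Appendix C.2, provides computable upper bounds for it.

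**Lemma 4.6.** *W.h.p. we can compute functions $h_1,h_2\ge n^{-O(1)}|\Phi|$, evaluable in polynomial time, such that:*

1. *$h_1\ge f^*$ and $\|h_1-f^*\|_1\le6m\Delta$.*
2. *If all components are visible, then $h_2\ge f^*$ and $\int f^*(1-f^*/h_2)^2\le21m\Delta^{3/2}$.*

Define
$$\pi_g^{(1)}=\frac{f_g^*}{h_1},\qquad\pi_g^{(2)}=\frac{2f_g^*}{h_2}-\frac{f_g^*f^*}{h_2^2}.$$
The second expression takes one Newton step from $1/h_2$ toward $1/f^*$. We cannot evaluate it, but it is linear in the known features $\Phi/h_2$ and $\Phi\otimes\Phi/h_2^2$.

**Corollary 4.7.** *For visible $g$, we have $\pi_g^{(1)}\in[0,1]$ and $\mathbb E|\pi_g-\pi_g^{(1)}|\lesssim\Delta$. If all components are visible, then $\pi_g^{(2)}\in[0,1]$ and $\mathbb E|\pi_g-\pi_g^{(2)}|\le n^{-2/3}$.*

*Proof.* The ranges follow from $0\le f_g^*\le f^*\le h_i$. Since $h_1\pi_g^{(1)}=f_g^*$,
$$\mathbb E|\pi_g-\pi_g^{(1)}|=\|w_g\varphi_{\mu_g}-f\pi_g^{(1)}\|_1\le n^{-2}+\|h_1-f\|_1\lesssim\Delta.$$
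Since $f^*\pi_g^{(2)}=f_g^*-f_g^*(1-f^*/h_2)^2$, the second error is at most $n^{-2}+21m\Delta^{3/2}+\|f-f^*\|_1$. This is at most $n^{-2/3}$ because $\eta\le1/20$. ∎

Calibrating against the whole span would cost a factor $\mathrm{poly}(d,k)$ in the leading term. To avoid this, we isolate a coarse approximation of $\pi_g$ whose $q$th tensor power lies near a known subspace of dimension $O(k)$.

**Lemma 4.8.** *W.h.p. we can compute, for each $c\in\mathcal C$, a map $\psi_c:\mathbb R^d\to\mathbb R^{D_c}$ and a PSD matrix $G_c$ on $(\mathbb R^{D_c})^{\otimes q}$, with*
$$D_c\lesssim1,\qquad|\psi_c|\le n,\qquad\mathbb E\,\psi_c\psi_c^\top\preceq I,\qquad\mathrm{tr}\,G_c=1 .$$
*If $n\ge(2d/\alpha)^{C_0}$, then each $g$ also has a vector $\beta_g$ with $|\beta_g|\le2s_g$ such that, for $c=c(g)$ and all tensors $S$,*
$$|\langle\beta_g,\psi_c\rangle|\le2,\qquad\mathbb E(\pi_g-\langle\beta_g,\psi_c\rangle)^2=O(1/K),\qquad\langle\beta_g^{\otimes q},S\rangle^2\le O(k)\,s_g^{2q}\|S\|_{G_c}^2 .$$

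*Proof.* The construction does not use $\alpha$. For the claims about $\beta_g$ we assume $n\ge(2d/\alpha)^{C_0}$, so all components are visible.

**Coarse features.** Let $\mathcal Y_c=\mathcal X_c\cap\{\varphi_c\le Kh_1\}$ and $\chi_c=\mathbf 1_{\mathcal Y_c}(\varphi_c/h_1)(\mathrm{Re}\,\phi_0,\mathrm{Im}\,\phi_0)$. Then $|\chi_c|\le K^3$. Put
$$\theta_g^0=w_g(\mathrm{Re}\,\omega_g,-\mathrm{Im}\,\omega_g)\otimes a(u_g).$$
By (7) and the case $Q=1$ of (5), we have $|\langle\theta_g^0,\chi_c\rangle-\pi_g^{(1)}|\le3K^{-8}$ on $\mathcal Y_c$. In particular, $|\langle\theta_g^0,\chi_c\rangle|\le2$ everywhere.

The complement of $\mathcal X_c$ contributes at most $n^{-2}$ to $\mathbb E\pi_g^2$, by (6). The set $\{\varphi_c>Kh_1\}$ has $f$-mass at most $1/K+\Delta$, since $f^*\le h_1$. With Corollary 4.7, these bounds give $\mathbb E(\pi_g-\langle\theta_g^0,\chi_c\rangle)^2=O(1/K)$.

**Whitening.** By Fact A.1, the empirical mean $\widehat\Sigma$ of $\chi_c\chi_c^\top$ on a fresh batch is w.h.p. within $1/K$ of its expectation. Let $\Gamma=(\widehat\Sigma+I/K)^{1/2}$, $\psi_c=\Gamma^{-1}\chi_c$ and $\beta_g=\Gamma\theta_g^0$. Then
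$$\mathbb E\chi_c\chi_c^\top\preceq\Gamma^2\preceq\mathbb E\chi_c\chi_c^\top+2I/K.$$
So $\mathbb E\psi_c\psi_c^\top\preceq I$, $|\psi_c|\le K^{7/2}$ and $\|\Gamma\|\le2K^3$. Also $|\beta_g|\le s_g+O(K^{-1/2})\le2s_g$, because $s_g\ge\alpha$.

**Tensor powers.** Split each sample into $2qL$ views. By (2), each group of $L$ views gives an unbiased estimate of $a(u_g)$. Let $Z$ and $Z'$ be tensor products of $q$ such estimates each. Apply Lemma 4.2 with $V=(Lk(1+1600q\nu)^L)^q$ and $\varepsilon=K^{-4q}$. Its weight condition holds by (3), so $a(u_g)^{\otimes q}$ is within $K^{-4q}$ of the output $\mathcal E$.

After reordering tensor factors, let $\Pi$ be the orthogonal projection onto $\Gamma^{\otimes q}\big((\mathbb R^2)^{\otimes q}\otimes\mathcal E\big)$. It has rank at most $2^qk$, and
$$|(I-\Pi)\beta_g^{\otimes q}|\le(2/K)^q\le s_g^qD_c^{-q/2}.$$
The matrix $G=\Pi+D_c^{-q}I$ has trace at most $2^qk+1$, and
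$$|\langle\beta_g^{\otimes q},S\rangle|\le(2s_g)^q|\Pi S|+s_g^qD_c^{-q/2}|S|\le(2^q+1)s_g^q\|S\|_G .$$
Take $G_c=G/\mathrm{tr}\,G$. ∎

### 4.4 A forecaster for spans and tensor powers

**Lemma 4.9.** *Suppose we are given $\Psi:\mathbb R^d\to\mathbb R^M$ with $|\Psi|\le n^{O(1)}$, and $(\psi_c,G_c)_{c\in\mathcal C}$ satisfying the first display of Lemma 4.8. There is a polynomial-time forecaster with the following guarantee after any fixed number $t\le n$ of rounds. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le5$ such that, for all $v$ and $\theta$,*
$$\Big|\sum_{s\le t}\langle\theta,\Psi(x_s)\rangle\xi_{s,v}\Big|\le O\big(\sqrt{\Xi M\log n}\big)\Big(|\theta|^2+\sum_{s\le t}\langle\theta,\Psi(x_s)\rangle^2\Big)^{1/2}.\tag{8}$$
*In addition, whenever $\langle\beta^{\otimes q},S\rangle^2\le\Lambda\|S\|_{G_c}^2$ for all $S$,*
$$\Big|\sum_{s\le t}\langle\beta,\psi_c(x_s)\rangle\xi_{s,v}\Big|\le O(1)\Big[\sqrt n\,(\Lambda|\mathcal C|\Xi)^{1/(2q)}+\Big(\sum_{s\le t}\langle\beta,\psi_c(x_s)\rangle^2\Big)^{1/2}\Big].\tag{9}$$

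*Proof.* **The potential.** The first part is the second-order potential of Vovk (2001) and Azoury and Warmuth (2001). Write $\Psi_s=\Psi(x_s)$ and set
$$P_t=I+\sum_{s\le t}\Psi_s\Psi_s^\top,\qquad B_{t,v}=\sum_{s\le t}\xi_{s,v}\Psi_s,\qquad F_t=\sum_v\|B_{t,v}\|^2_{P_t^{-1}}.$$
Since $P_t\succeq P_{t-1}$ and $\sum_v\xi_{t,v}^2\le1$,
$$F_t\le F_{t-1}+2\sum_v\xi_{t,v}\Psi_t^\top P_t^{-1}B_{t-1,v}+\Psi_t^\top P_t^{-1}\Psi_t .$$
The last term equals $1-\det P_{t-1}/\det P_t$. Its sum over all rounds is therefore at most $\log\det P_n\le J$, for a known $J=O(M\log n)$.

The second part uses iterated sums (see Diehl, Ebrahimi-Fard and Tapia, 2020). Fix $c$. Put $S^0_{t,v}=1$, and for $1\le j\le q$ put
$$S^j_{0,v}=0,\qquad S^j_{t,v}=S^j_{t-1,v}+\xi_{t,v}\,S^{j-1}_{t-1,v}\otimes\psi_c(x_t).$$
Let $G^{(q)}=G_c$ and $G^{(j-1)}=\mathrm{tr}'G^{(j)}$, so that $G^{(0)}=1$. Define
$$H_t^c=\sum_{j=1}^q(2n)^{-j}\sum_v\|S^j_{t,v}\|^2_{G^{(j)}}.$$
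The increment of $H^c_t$ is a linear function of $(\xi_{t,v})_v$ plus at most
$$\frac{\|\psi_c(x_t)\|^2_{G^{(1)}}}{2n}+\sum_{j=2}^q(2n)^{-j}\sum_v\|S^{j-1}_{t-1,v}\otimes\psi_c(x_t)\|^2_{G^{(j)}}.$$
Because $\mathbb E\psi_c\psi_c^\top\preceq I$, every fixed $S$ satisfies $\mathbb E\|S\otimes\psi_c\|^2_{G^{(j)}}\le\|S\|^2_{G^{(j-1)}}$. As $x_t$ is fresh, the last display has conditional mean at most $(1+H^c_{t-1})/(2n)$ given the earlier rounds.

Let $\Xi_t=F_t/J+|\mathcal C|^{-1}\sum_cH_t^c$.

**The prediction.** The linear terms in our bound on $\Xi_t-\Xi_{t-1}$ have the form $\sum_v\ell_v\xi_{t,v}$, where $\ell$ can be computed once $x_t$ is revealed. We use the two-point randomization of Gupta et al. (2022).

If $\ell_0\ge0$, predict $0$. Otherwise, if $\ell_1\le0$, predict $1$. In both cases the linear term is nonpositive. In the remaining case there are adjacent buckets $v<v'$ with $\ell_v<0\le\ell_{v'}$. Choose one point in each, within $1/(n\|\ell\|_\infty)$ of their common boundary. Randomize between these points so that the coefficient of the selected bucket has mean zero. The linear term then has mean at most $1/n$ for either outcome.

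It follows that $\mathbb E\,\Xi_t\le2+\sum_{s=0}^{t-1}(1+\mathbb E\,\Xi_s)/(2n)$. By induction, $\mathbb E\,\Xi_t\le5$ for $t\le n$.

**The bounds.** Take $\Xi=\Xi_t$. Inequality (8) follows from $|\langle\theta,B_{t,v}\rangle|\le\|\theta\|_{P_t}\sqrt{F_t}$.

For (9), put $z_s=\langle\beta,\psi_c(x_s)\rangle\xi_{s,v}$. The $q$th elementary symmetric polynomial of $z_1,\dots,z_t$ equals $\langle\beta^{\otimes q},S^q_{t,v}\rangle$. Its square is at most $\Lambda(2n)^q|\mathcal C|\,\Xi$. Now apply Fact A.3. ∎

### 4.5 Concrete bounds for Gaussian mixtures

> **Algorithm 1: Span-Then-Predict**
>
> Predict $1/2$ in round $1$. For $n=1,2,4,\dots$, treat rounds $n+1,\dots,2n$ as an epoch. If $n<(2dk)^{C_0}$, predict $1/2$ throughout the epoch.
>
> Otherwise, use $x_1,\dots,x_n$ to compute $\mathcal C$, $\Phi$, $h_1$, $h_2$ and $(\psi_c,G_c)_{c\in\mathcal C}$. During the epoch, run a new copy of the forecaster of Lemma 4.9 with
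> $$\Psi=\big(\Phi/h_1,\ \ \Phi/h_2,\ \ \Phi\otimes\Phi/h_2^2,\ \ (\psi_c)_{c\in\mathcal C}\big).$$

*Proof of Theorem 4.1.* We have $M\lesssim1$ and $|\Psi|\le n^{O(1)}$, and every step takes polynomial time. Errors are subadditive over epochs, so consider one epoch, possibly cut short at time $T$.

Preprocessing fails with probability $\lesssim n^{-2}$. This adds at most $1$ to the expected error, and at most $1/\alpha$ after division by $s_g$. Condition on the history before the epoch and on successful preprocessing.

**Part (b).** For a visible $g$, write $\pi_g=\pi_g^{(1)}+(\pi_g-\pi_g^{(1)})$. The first term has the form $\langle\theta,\Psi\rangle$ with $|\theta|\le2$, and it takes values in $[0,1]$. By (8), it contributes expected error $\lesssim\sqrt n$. By Corollary 4.7, the second term contributes $\lesssim n\Delta$.

If $g$ is not visible, its error is at most $\sum_t\pi_g(x_t)$, which has mean at most $n^{1/2+\eta/2}$.

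Summing over $g$, the epoch has expected error $\lesssim n^{1/2+\eta/2}$, and hence at most $n^{1/2+\eta}$. The initial epochs contribute at most $2(2dk)^{C_0}$ in total. Summing the geometric series proves (b).

**Part (a).** Suppose $n\ge(2d/\alpha)^{C_0}$. With $c=c(g)$, write
$$\pi_g=\underbrace{\langle\beta_g,\psi_c\rangle}_{\text{(I)}}+\underbrace{\pi_g^{(2)}-\langle\beta_g,\psi_c\rangle}_{\text{(II)}}+\underbrace{\pi_g-\pi_g^{(2)}}_{\text{(III)}}.$$

Term (I) is bounded by $2$ and has second moment at most $4s_g^2$. Since $s_g\ge\alpha$, Hoeffding's inequality shows that w.h.p. its squares sum to at most $5s_g^2n$ over the epoch, for every $g$. The exceptional event contributes $O(1)$ in expectation, even after division by $s_g$. Outside it, (9) with $\Lambda=O(k)s_g^{2q}$ and $|\mathcal C|\le2k$ bounds the error from (I) by
$$O(1)\,s_g\sqrt n\,\big(k^{1/q}\,\Xi^{1/(2q)}+1\big),$$
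simultaneously for all $g$ and $v$.

Term (II) has the form $\langle\theta,\Psi\rangle$ with $|\theta|=O(1)$. Its second moment is $O(1/K)$, by Corollary 4.7 and Lemma 4.8. By (8) and Cauchy–Schwarz, it contributes expected error $\lesssim\sqrt{n/K}$.

Term (III) contributes expected error at most $n^{1/3}$, by Corollary 4.7.

Sum the last two bounds over $g$ and divide by $\alpha$. Since $K\ge n^{\kappa/20}$, the result is at most $\sqrt n$ for $C_0$ large. The epoch therefore contributes $O(k^\eta\sqrt n)$ to $\mathbb E\max_g\mathbf{LCE}_g/s_g$. The epochs with $n<(2d/\alpha)^{C_0}$ contribute at most $2(2d/\alpha)^{C_0}/\alpha$ in total. Summing over epochs proves (a). ∎

The guarantee extends to the actual members of each group, although membership is never observed.

**Corollary 4.10.** *Let $g_t$ be the component that generated $x_t$, hidden from both players. For every $g$, Algorithm 1 satisfies*
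$$\mathbb E\max_v\Big|\sum_{t\le T:\,g_t=g}\xi_{t,v}\Big|\le(C+1)k^\eta\sqrt{w_gT}+(2d/\alpha)^C .$$

*Proof.* Given the transcript, the variables $\mathbf 1[g_t=g]-\pi_g(x_t)$ are independent and centered, with variances at most $\pi_g(x_t)$. Hence
$$\mathbb E\sum_v\Big(\sum_t(\mathbf 1[g_t=g]-\pi_g(x_t))\xi_{t,v}\Big)^2\le w_gT.$$
Combine this with Theorem 4.1(a) and $s_g\le\sqrt{w_g}$. ∎

**The price of not knowing the clusters.** Fix $\lambda$. By Proposition 3.1 and Theorem 4.1(a), revealing the mixture and granting unlimited time can improve the worst-case error on a group by at most a factor $O(k^\eta)$, once $T\ge\mathrm{poly}(d,1/\alpha)$. This includes the equally weighted mixtures of Regev and Vijayaraghavan (2017), whose means cannot be estimated from polynomially many samples.

## 5 Discussion

For Gaussian location mixtures, per-subgroup guarantees need neither separation nor enumeration. The choice of error measure matters: on the same family of mixtures, likelihood error is tractable, while discriminant error is not under CLWE.

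Calibration entered the proof of Theorem 4.1 only through the inequality $\sum_v\xi_{t,v}^2\le1$ and the prediction step of Lemma 4.9. The theorem therefore holds for any vector loss of Euclidean norm at most one for which that step, Blackwell's halfspace condition, can be implemented efficiently.

The result has limitations. The polynomials have large degree, the bounds hold in expectation, and the covariance must be common and known. The statistical theorem of Dai, Haghtalab and Zhao covers general exponential families and is better at short horizons. Proposition 3.3 rules out extending part (b) to all covariances, but it leaves open the case of spherical components with different variances. We also do not know whether $k^\eta$ can be replaced by a polylogarithmic factor in polynomial time.

## A Standard facts

**Fact A.1.** *The average of $N$ i.i.d. vectors of norm at most $B$ is within $B(1+\sqrt{2\log(1/\delta)})/\sqrt N$ of its mean with probability at least $1-\delta$.*

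This follows from the variance bound and McDiarmid's inequality. For matrices we use the Frobenius norm.

**Fact A.2** (Wick's formula and hypercontractivity; Janson, 1997). *For independent standard Gaussian vectors $x,z$ and any tensor $S$ of order $j$,*
$$\mathbb E|\langle S,(x+iz)^{\otimes j}\rangle|^2\le2^jj!\,|S|^2.$$
*A real polynomial $p$ of degree at most $j$ in Gaussian variables satisfies $\|p\|_\nu\le(\nu-1)^{j/2}\|p\|_2$ for $\nu\ge2$.*

**Fact A.3.** *Let $\mathrm{el}_q(z)$ be the $q$th elementary symmetric polynomial of a real vector $z$. There is a constant $C_q$, depending only on $q$, such that $|\sum_sz_s|\le C_q\big(|\mathrm{el}_q(z)|^{1/q}+|z|\big)$.*

*Proof.* Let $p_j=\sum_sz_s^j$, so that $|p_j|\le|z|^j$ for $j\ge2$. By Newton's identities, $q!\,\mathrm{el}_q-p_1^q$ is a fixed linear combination of products of power sums. Each product has total degree $q$ and contains some $p_j$ with $j\ge2$. If $|p_1|$ exceeds a large enough multiple of $|z|$, this combination is at most $|p_1|^q/2$ in absolute value. In that case $|p_1|^q\le2\,q!\,|\mathrm{el}_q|$. ∎

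## B Proofs for Section 3

Let $b\in[1/4,3/4]$ be a boundary between two buckets. Let $\sigma_t=1$ if the bucket of $p_t$ lies above $b$, and $\sigma_t=-1$ otherwise. Then $\sigma_t(p_t-b)=|p_t-b|$.

### B.1 Proposition 3.1

Let the outcomes be independent Bernoulli$(b)$ variables. Then
$$(\lambda+1)\mathbf{LCE}_g\ge\sum_t\pi_g(x_t)\sigma_t(p_t-y_t)\ge\sum_t\pi_g(x_t)\sigma_t(b-y_t)=:X .$$
The increments of $X$ are martingale differences, bounded by one, with conditional variance $b(1-b)s_g^2$. So $V:=\mathbb EX^2=b(1-b)s_g^2T\ge3/16$.

The Burkholder–Rosenthal inequality gives $\mathbb EX^4=O(V^2+V)=O(V^2)$. By Hölder's inequality,
$$\mathbb E\max(X,0)=\tfrac12\mathbb E|X|\ge\tfrac12V^{3/2}(\mathbb EX^4)^{-1/2}=\Omega(\sqrt V).$$
Since $\mathbf{LCE}_g\ge0$, the claim follows. ∎

### B.2 Proposition 3.2

We use the correlation between a periodic function and a halfspace, as in hardness proofs for agnostic learning and auditing (Tiegel, 2023; Diakonikolas, Kane and Ren, 2023; Huang and Juba, 2026).

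Given $(x_t,z_t)$, draw $y_t\sim\mathrm{Bernoulli}(b+\frac14\sin2\pi z_t)$ and run the forecaster. Let $X=T^{-1}\sum_t\sigma_t(y_t-b)$, and accept with probability $(1+X)/2$. If the $z_t$ are uniform, then $\mathbb EX=0$.

In the CLWE case, put $s=\langle u,x\rangle$. Then $\mathbb E[y-b\mid x]$ is a positive constant times $\sin(2\pi\sqrt d\,s)$. Integration by parts gives $\mathbb E[\mathrm{sgn}(s)\sin(\omega s)]=(\sqrt{2/\pi}+o(1))/\omega$ as $\omega\to\infty$. Hence
$$\gamma:=\mathbb E[\mathrm{sgn}(s)(y-b)]=\Theta(d^{-1/2}).$$

Consider the equally weighted mixture with means $\pm T^{-2}u$ and the same law of $y$ given $x$. Its transcript is within total variation $1/T$ of ours, and its discriminant groups are the halfspaces $\{\pm s>0\}$. So the assumed bound on $\mathbb E\,\mathbf{DCE}$ holds for these groups on our transcript, up to an additive $1$.

Both $\sum_t\sigma_t(p_t-y_t)$ and $\sum_t\mathrm{sgn}(s_t)(p_t-y_t)$ are at most $2(\lambda+1)\mathbf{DCE}$ in absolute value. Since $\sigma_t(p_t-b)\ge\mathrm{sgn}(s_t)(p_t-b)$, we obtain
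$$\mathbb EX\ge\gamma-4(\lambda+1)\,\mathbb E\,\mathbf{DCE}/T .$$
For a large enough $T=\mathrm{poly}(d)$, this is at least $\gamma/2$, contradicting CLWE. ∎

### B.3 Proposition 3.3

We use the rejection sampling of Bruna et al. (2021). Let $\varsigma=10^{-3}$, and keep a sample $x$ with probability $\frac12\sum_{j\in\mathbb Z}e^{-(z-j)^2/(2\varsigma^2)}$. A constant fraction of samples is kept. If $z$ is uniform, the kept samples are standard Gaussian. In the CLWE case their density is
$$H(x)\propto\varphi_0(x)\sum_{j\in\mathbb Z}\exp\big(-(\sqrt d\langle u,x\rangle-j)^2/(4\varsigma^2)\big).$$

This is a Gaussian mixture with weights proportional to $e^{-j^2/(2d+4\varsigma^2)}$. Restricting to $|j|\le d$ changes it by $e^{-\Omega(d)}$ in total variation, so we may assume that it has $2d+1$ components. For large $d$, the set where $\sqrt d\langle u,x\rangle$ is within $0.02$ of an integer has $H$-mass at least $0.99$ and $\varphi_0$-mass at most $0.05$. Thus $\int\min(H,\varphi_0)\le0.06$.

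Draw a uniform bit $i$. In each round, draw a uniform bit $y_t$. Let $x_t$ be a fresh standard Gaussian if $y_t=i$, and a kept sample otherwise. Run the forecaster, and accept with probability
$$X=T^{-1}\sum_t\mathbf 1[y_t=i]\,|p_t-i| .$$
In the uniform case, $i$, $y_t$ and $p_t$ are independent, so $\mathbb EX=1/4$.

In the CLWE case, the features follow the mixture $(\varphi_0+H)/2$, which has $k=2d+2$ components. The membership probability $\pi$ of the component $\varphi_0$ equals $\Pr[y=i\mid x]$. Also $\mathbb E\,\pi(1-\pi)\le\frac12\int\min(H,\varphi_0)\le0.03$. Since $|p_t-i|-|y_t-i|=(-1)^i(p_t-y_t)$,
$$\mathbb EX\le0.03+(\lambda+1)\,\mathbb E\,\mathbf{LCE}/T .$$
For a large enough $T=\mathrm{poly}(d)$, this is at most $1/10$, contradicting CLWE. ∎

## C Supplemental material for Section 4

### C.1 Proof of Lemma 4.4

Call a list an *$r$-cover* if it has a point within $r$ of every visible mean. We alternate between two operations.

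**Pruning.** *Let $r\ge\sqrt{\log 20k}$. Given an $r$-cover of size at most $n^2$, w.h.p. we can find an $11r$-cover of size at most $2k$.*

Consider list points $c_1,\dots,c_{2k+1}$ at pairwise distances greater than $10r$. Split each sample into two views. Let $Z=\mathbf e_i$ if $c_i$ is the point nearest to the first view, and define $Z'$ from the second view.

If $|\mu_g-c_i|\le r$, then $\Pr[Z\ne\mathbf e_i\mid g]\le2ke^{-4r^2}\le1/10$, so $|\mathbb E[Z\mid g]-\mathbf e_i|\le1/5$. Apply Lemma 4.2 with $V=1$, $\varepsilon=3/10$ and $\delta=n^{-4k-4}$. By a union bound, a single batch works for all such tuples.

Let $\Pi$ project onto the resulting subspace. Every $c_i$ within $r$ of a visible mean has $|\Pi\mathbf e_i|^2\ge3/4$. But $\sum_i|\Pi\mathbf e_i|^2\le k$, so some $i$ has $|\Pi\mathbf e_i|^2<1/2$. Deleting that point leaves an $r$-cover.

Now greedily find a maximal subset of the list with pairwise distances greater than $10r$. If it has more than $2k$ points, delete a point as above and repeat. Otherwise it is the required $11r$-cover.

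**Refinement.** Let $\gamma=1/100$, $\ell=\lceil4\gamma^{-2}\log64k\rceil$ and $R_*=C_1\sqrt\ell$, for a large absolute constant $C_1$. *Given an $R$-cover of size at most $2k$ with $R\ge R_*$, w.h.p. we can find a $3\gamma R$-cover of size at most $n^2$.*

For each $c$ in the cover, apply Lemma 4.3 with depth $\ell$, $\rho=R$ and $\varepsilon=(\gamma/10)^\ell$. Its threshold is $\lesssim n^{-1/2}$, because $e^{O(\ell)}=(2k)^{O(1)}$. Put $P_\ell=I$ and $P_{j-1}=\mathrm{tr}'(U_j^\top P_jU_j)$.

Split each sample of a fresh batch into $\ell$ views, put $u^{(j)}=(x^{(j)}-c)/R$, and define
$$X_j=\|W_j(u^{(1)}\otimes\cdots\otimes u^{(j)})\|^2_{P_j},\qquad X_0=k_\ell\le k .$$
By the definition of the partial trace, $X_j=X_{j-1}\|u^{(j)}\|^2_{Q_j}$ for a PSD matrix $Q_j$ of trace one that can be computed from the earlier views. By induction, every $X_j$ is almost surely positive. Let $v_j$ be a top unit eigenvector of $Q_j$. Add the points $c+i\gamma Rv_j$ to the new list, for all $j\le\ell$ and all integers $|i|\le100$. The list has size $\lesssim n$.

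Fix a visible $g$ with $|\mu_g-c|\le R$, and let $u=(\mu_g-c)/R$. If $|u|\le\gamma$, the point $c$ itself suffices. Otherwise let $\hat u=u/|u|$ and consider a sample from component $g$. Dividing all views by $|u|$ leaves the $Q_j$ unchanged. So we may assume $u^{(j)}\sim N(\hat u,\sigma^2I)$ with $\sigma\le1/(C_1\gamma)$. For $C_1$ large,
$$\sigma^2\le\gamma^2/2\quad\text{and}\quad\mathbb E\big|\log|\langle\hat u,u^{(j)}\rangle|\big|\le\gamma^2/64 .$$

Let $S=(I-W_\ell^\top W_\ell)\hat u^{\otimes\ell}$. By (1) and homogeneity,
$$|S|^2=1-|a_\ell(\hat u)|^2=\sum_j|e_j(\hat u)|^2\le\ell\,100^{-\ell}.$$
By Markov's inequality, each of the following events has probability at least $7/8$.

1. $\prod_j|\langle\hat u,u^{(j)}\rangle|\ge e^{-\gamma^2\ell/8}$.
2. $\langle S,\bigotimes_ju^{(j)}\rangle^2\le8\ell\,50^{-\ell}$. This uses (2).
3. $X_\ell\le8k\prod_j(\hat u^\top Q_j\hat u+\sigma^2)$. This holds because $X_j/\prod_{i\le j}(\hat u^\top Q_i\hat u+\sigma^2)$ is a nonnegative martingale.

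Suppose all three hold. Since $|a_\ell(\hat u)|\le1$, the first two give
$$\sqrt{X_\ell}\ge\Big|\Big\langle\hat u^{\otimes\ell}-S,\bigotimes_ju^{(j)}\Big\rangle\Big|\ge\tfrac12e^{-\gamma^2\ell/8}.$$
If $\hat u^\top Q_j\hat u\le1-\gamma^2$ for all $j$, the third gives $X_\ell\le8ke^{-\gamma^2\ell/2}$. These bounds imply $e^{\gamma^2\ell/4}\le32k$, contrary to the choice of $\ell$.

So some $j$ has $\hat u^\top Q_j\hat u>1-\gamma^2$. All eigenvalues of $Q_j$ except the largest are then below $\gamma^2$. Hence $\langle v_j,\hat u\rangle^2\ge1-2\gamma^2$, and one of $\pm v_j$ is within $2\gamma$ of $\hat u$. One of the added points is therefore within $3\gamma R$ of $\mu_g$.

Each sample succeeds in this way with probability at least $5w_g/8$, so w.h.p. some sample in the batch does.

**Iteration.** W.h.p. a batch of samples is itself an $r$-cover for $r=2\sqrt d+\sqrt{\log20k}$. Prune it. Then refine and prune repeatedly. Each repetition multiplies the radius by $33\gamma<1/2$, so after $O(\log 2d)$ repetitions the radius is at most $R_*$. ∎

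### C.2 Proof of Lemma 4.6

**Weighted least squares.** Call an efficiently evaluable function $h$ *admissible* if it is within a factor $n^{O(1)}$ of $|\Phi|$ everywhere. For such an $h$, w.h.p. we can compute
$$\Sigma_h=\int\frac{\Phi\Phi^\top}h+E_h,\qquad n^{-2}I\preceq E_h\preceq2n^{-2}I .$$
To do so, estimate the integral by importance sampling from $|\mathcal C|^{-1}\sum_c\varphi_c$, and add $\frac32n^{-2}I$. The summands are bounded by $n^{O(1)}$, so $n^{O(1)}$ synthetic draws suffice by Fact A.1.

Put $b_h=|\Sigma_h^{-1/2}\Phi|$ and $\chi_h=\Sigma_h^{-1/2}\Phi/h$. Then $b_h$ is admissible, and
$$\int\frac{b_h^2}h\le m,\qquad f^*=h\,\langle\chi_h,\Sigma_h^{1/2}\theta^*\rangle,\qquad\Big|\Sigma_h^{1/2}\theta^*-\int\chi_hf^*\Big|=|\Sigma_h^{-1/2}E_h\theta^*|\le\frac4n.\tag{10}$$
Let $\hat\chi_h$ be the mean of $\chi_h$ on a fresh batch, and define
$$h^+=h\max\{\langle\chi_h,\hat\chi_h\rangle,0\}+2\Delta b_h .$$
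This function is also admissible. If $|\hat\chi_h-\Sigma_h^{1/2}\theta^*|\le\Delta$, then (10) and $f^*\ge0$ give
$$f^*+\Delta b_h\le h^+\le f^*+3\Delta b_h.\tag{11}$$

**The initial weight.** We use the iteration of Cohen and Peng (2015) for Lewis weights. Start from $h^{(0)}=|\Phi|$ and put $h^{(s+1)}=b_{h^{(s)}}$. Let $\gamma_s=\sup|\log(h^{(s+1)}/h^{(s)})|$, so that $\gamma_0=O(\log n)$.

The matrices $\Sigma_{h^{(s)}}$ and $\Sigma_{h^{(s+1)}}$ are within a factor $\max(2,e^{\gamma_s})$ of each other. Hence $\gamma_{s+1}\le\frac12\max(\gamma_s,\log2)$. After $O(\log\log n)$ steps we reach a function $h_0$ for which $b_0:=b_{h_0}$ satisfies $h_0/2\le b_0\le2h_0$. The $\gamma_s$ sum to $O(\log n)$, so all iterates are admissible with a common exponent.

**The first envelope.** We have $|\chi_{h_0}|\le2$. By Fact A.1, the sampling error of $\hat\chi_{h_0}$ is $\lesssim n^{-1/2}$. Its bias relative to $\Sigma_{h_0}^{1/2}\theta^*$ is at most $2\|f-f^*\|_1+4/n\le2\Delta/3+4/n$. So (11) holds for $h_1:=h_0^+$. Since $\int b_0\le2\int b_0^2/h_0\le2m$, the first claim follows.

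**The second envelope.** Let $h_2=h_1^+$ and $b_1=b_{h_1}$, and suppose all components are visible.

By (10), $|\Sigma_{h_0}^{1/2}\theta^*|\le3$. So $f^*\le3b_0$, and $h_1\le4b_0\le8h_0$. Hence $\Sigma_{h_1}\succeq\Sigma_{h_0}/8$, and
$$b_1\le3b_0\le3h_1/\Delta\le\sqrt n\,h_1 .$$
Thus $|\chi_{h_1}|\le\sqrt n$. Using $f^*\le h_1$ and $\|f-f^*\|_1\le n^{-2}$, we also get $\mathbb E|\chi_{h_1}|^2\le m+1$. Bernstein's inequality in each coordinate gives sampling error $\lesssim n^{-1/2}$, and the bias is at most $n^{-3/2}+4/n$. So (11) holds for $h_2$, and in particular $h_2\ge f^*$.

Where $h_1\le\Delta^{-1/2}f^*$, we have
$$f^*(1-f^*/h_2)^2\le9\Delta^2b_1^2/f^*\le9\Delta^{3/2}b_1^2/h_1 .$$
Elsewhere,
$$f^*(1-f^*/h_2)^2\le f^*\le2\Delta^{1/2}(h_1-f^*).$$
Integrating these bounds, using (10) and the first claim, gives $9m\Delta^{3/2}+12m\Delta^{3/2}$. ∎
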